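# Sketch-and-Project Meets Convex Geometry: Exact Limits of the Newton Method with a Fixed Sketch Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sketchy Global Newton method (SGN) converges at a conditioning-free $\mathcal O(k^{-2})$ rate if its random projection is unbiased in every local Hessian norm. We ask when one fixed sketch distribution can have this property, and what it can achieve otherwise. A fixed unbiased distribution of rank at most $\tau$ exists if and only if the objective splits into independent problems of dimension at most $\tau$. In general, the smallest eigenvalue $\rho$ of the expected projection replaces $\tau/d$ in the rate. We bound $\rho$ by the probability that the sketch contains a normal of the gradient range $\nabla f(\mathbb R^d)$, and the bound is sharp for every bounded range.

For linear models we obtain an exact formula, and with it the exact minimax rate of subspace descent. For logistic regression on $n$ points in general position, the best fixed distribution has $\rho=\frac{\tau}{d}\cdot\frac{\tau+1}{d+1}\cdots\frac{\tau+n-d}{n}$. For $2d$ Gaussian points with curvatures in $[1,\kappa]$, the optimum is $\Theta(\tau/(d\kappa))$ for ranks up to a constant fraction of $d$, even when $\kappa$ is exponential in $d$.

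## 1 Introduction

The Newton method is insensitive to conditioning, but it solves a $d\times d$ linear system in every step. Subspace Newton methods solve a small system in a random subspace instead [Gower et al., 2019; Hanzely et al., 2020]. Their speed depends on the smallest eigenvalue $\rho$ of the expected projection onto that subspace, taken in the Hessian norm.

For a single matrix this eigenvalue has been studied closely. Gower and Richtárik [2015] optimize the sampling probabilities, Mutný et al. [2020] compute the expected projection under determinantal sampling, and Dereziński and Rebrova [2024] give sharp estimates for Gaussian sketches. A nonquadratic function has many Hessians, and one distribution must serve them all. In that setting, Gower et al. [2019] give lower bounds on $\rho$ that deteriorate with the conditioning.

### 1.1 Demands on the sketch distribution

Hanzely [2023] proves conditioning-free rates for SGN under the assumption that the expected projection is $\frac\tau d\mathbf I$ at every iterate. The algorithm receives its distribution once, as an input. The construction offered for it (Appendix G there), however, uses $[\nabla^2f(x)]^{-1/2}$, so it changes with $x$ and needs the full Hessian. This leads to our question:

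*For which functions can the distribution be chosen once and for all, and what is the best substitute for $\tau/d$ when it cannot?*

**Table 1.** Best value of $\rho$ over all fixed distributions of rank at most $\tau<d$.

| Objective | Best $\rho$ | Reference |
|---|---|---|
| Sum of $d$ functions of separate variables | $\tau/d$ | coordinate sketches |
| Logistic loss, indecomposable data | at most $\frac{\tau(\tau+1)}{d(d+1)}$ | Theorems 3, 4 |
| Logistic loss, data in general position | $\prod_{j=0}^{n-d}\frac{\tau+j}{d+j}$ | Theorems 3, 4 |
| Bounded gradient range with smooth boundary | $0$ | Theorem 2 |
| $2d$ Gaussian points, worst curvatures in $[1,\kappa]$ | $\Theta(\tau/(d\kappa))$ | Theorem 5 |

### 1.2 Contributions

- **Rigidity.** A fixed distribution can be unbiased on an open ball only if the objective is block separable there (Theorem 1).
- **A geometric obstruction.** If $\nabla f$ is not surjective, every regular normal of its range must lie in the sketch with probability at least $\rho$ (Theorem 2).
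- **Exact minimax rate.** For linear models and any fixed distribution, we determine the best worst-case error of subspace descent after each number of steps (Theorem 3).
- **Optimal sketches and a gap.** We find the optimal distribution for data in general position. Data that do not decouple force $\rho=\mathcal O(\tau^2/d^2)$ (Theorem 4).
- **Finite conditioning.** On Gaussian data, no fixed distribution beats one-time preconditioning by more than a constant factor (Theorem 5).

To our knowledge, these are the first sharp bounds on $\rho$ that hold against all fixed distributions for a family of Hessians. They do not contradict Hanzely [2023], whose distribution may be rebuilt at each iterate. They show that some such adaptation is necessary.

### 1.3 Objective

We minimize $f:\mathbb R^d\to\mathbb R$, where $d\ge2$. Unless stated otherwise, $f$ is $C^2$ with positive definite Hessian. In statements about rates, $x^*$ is a minimizer and $f^*=f(x^*)$.

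A subspace method draws independent sketches $\mathbf S_k\sim\mathcal D$ and takes $x^{k+1}\in x^k+V_k$, where $V_k=\operatorname{Range}(\mathbf S_k)$. All distributions in this paper are *fixed*, meaning that they do not depend on the iterate. We write $V=\operatorname{Range}(\mathbf S)$, and say that $\mathcal D$ has rank at most $\tau$ if $\dim V\le\tau$ almost surely.

### 1.4 Affine-invariant geometry

For $\mathbf H\succ0$, let $\langle u,v\rangle_{\mathbf H}=u^\top\mathbf Hv$. The projection onto $V$ in this inner product is $\mathbf P_{\mathbf H}=\mathbf S(\mathbf S^\top\mathbf H\mathbf S)^\dagger\mathbf S^\top\mathbf H$. A subscript $x$ stands for $\mathbf H=\nabla^2f(x)$, and norms without a subscript are Euclidean. Define

$$
\rho(\mathbf H,\mathcal D)=\lambda_{\min}(\mathbb E\mathbf P_{\mathbf H})=\min_{h\ne0}\frac{\mathbb E\|\mathbf P_{\mathbf H}h\|_{\mathbf H}^2}{\|h\|_{\mathbf H}^2},
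\qquad
\rho(f,\mathcal D)=\inf_{x\in\mathbb R^d}\rho(\nabla^2f(x),\mathcal D).
$$

Taking traces gives $\rho(\mathbf H,\mathcal D)\le\mathbb E[\dim V]/d$. Equality holds exactly when $\mathbb E\mathbf P_{\mathbf H}$ is a multiple of $\mathbf I$, which is Assumption 1 of Hanzely [2023].

## 2 Algorithm

### 2.1 The method and a sampler

The SGN step is

$$
x^{k+1}=x^k+\operatorname*{argmin}_{u\in V_k}\Big\{\langle\nabla f(x^k),u\rangle+\tfrac12\|u\|_{x^k}^2+\tfrac{L_{\rm alg}}6\|u\|_{x^k}^3\Big\}.
$$

Several of our results concern *linear models*

$$
f(x)=\sum_{i=1}^n\varphi_i(a_i^\top x),\tag{1}
$$

where each $\varphi_i:\mathbb R\to\mathbb R$ is convex and the matrix $\mathbf A$ with rows $a_i^\top$ has rank $d$. We write $\mathbf A_J$ for the submatrix of rows indexed by $J$. The following sampler uses only $\mathbf A$.

> **Algorithm 1: Row-freezing sketch of rank $\tau$**
> 1. Set $F=\{0\}$.
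> 2. Repeat $d-\tau$ times: draw $i$ uniformly from $\{i:a_i\notin F\}$ and replace $F$ by $F+\operatorname{span}(a_i)$.
> 3. Return $V=F^\perp$.

### 2.2 Geometry of sketches

**Definition 1.** The *coverage* of a set $\mathcal C$ of nonzero vectors is $p(\mathcal C,\mathcal D)=\inf_{c\in\mathcal C}\mathbb P(c\in V)$.

We use two sets of directions.

- For an open convex set $K\neq\mathbb R^d$, the *regular normals* $\mathcal N(K)$ are the unit outer normals at boundary points that have a unique supporting hyperplane.
- The *circuits* $\mathcal C(\mathbf A)$ are the vectors $c\ne0$ such that the rows orthogonal to $c$ span $c^\perp$. Equivalently, $\mathbf Ac$ has minimal support among the nonzero vectors of $\operatorname{Range}(\mathbf A)$. Up to scaling, there are finitely many.

Coverage bounds $\rho$ from both sides.

**Lemma 1.**

(a) If $\mathbf H^{-1}$ is a finite nonnegative combination of matrices $cc^\top$ with $c\in\mathcal C$, then $\rho(\mathbf H,\mathcal D)\ge p(\mathcal C,\mathcal D)$.

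(b) If $\mathbf H_k^{-1}/\operatorname{Tr}(\mathbf H_k^{-1})\to cc^\top$, then $\limsup_k\rho(\mathbf H_k,\mathcal D)\le\mathbb P(c\in V)$.

### 2.3 One step decrease

We need only one property of $L_{\rm semi}$-semi-strongly self-concordant functions [Hanzely, 2023, Proposition 1]:

$$
\big|f(x+h)-f(x)-\langle\nabla f(x),h\rangle-\tfrac12\|h\|_x^2\big|\le\tfrac{L_{\rm semi}}6\|h\|_x^3\qquad\text{for all }x,h.\tag{2}
$$

A small change to Hanzely's argument replaces unbiasedness by a lower bound on $\rho$.

**Lemma 2.** Assume (2) and $L_{\rm alg}\ge L_{\rm semi}$. Suppose that $\rho(\nabla^2f(x),\mathcal D)\ge\rho>0$ and $\|x-x^*\|_x\le R$ whenever $f(x)\le f(x^0)$. Then SGN satisfies

$$
\mathbb E[f(x^k)-f^*]\le\frac{27(f(x^0)-f^*)}{\rho^3k^3}+\frac{9(L_{\rm alg}+L_{\rm semi})R^3}{2\rho^2k^2}.
$$

Conversely, $\rho$ limits the progress of a step. Adding a linear function to $f$ makes any point $z$ the minimizer without changing the Hessians. On small level sets, $f-f^*=(\frac12+o(1))\|\cdot-z\|_z^2$. Starting near $z$ along a bottom eigenvector of $\mathbb E\mathbf P_z$, any step in $V$ therefore removes in expectation at most a fraction $\rho(\nabla^2f(z),\mathcal D)+o(1)$ of the error.

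## 3 Main results

We treat in turn **i)** exact unbiasedness, **ii)** general objectives, **iii)** linear models, **iv)** optimal distributions and **v)** finite conditioning.

### 3.1 Unbiasedness forces separability

**Theorem 1.** Let $\Omega$ be a nonempty open convex set, and suppose that $\mathbb E\mathbf P_x$ is constant on $\Omega$. Then there is a decomposition $\mathbb R^d=E_0\oplus\dots\oplus E_m$, with components $x_{(j)}$, such that:

- $f(x)=\sum_jf_j(x_{(j)})$ on $\Omega$, with $f_0$ quadratic;
- almost surely, $V$ is the sum of a subspace of $E_0$ and some of the blocks $E_1,\dots,E_m$.

Consequently, the following are equivalent.

1. Some distribution of rank at most $\tau$ satisfies $\mathbb E\mathbf P_x=\gamma\mathbf I$ on $\Omega$ for some $\gamma>0$.
2. In suitable linear coordinates, $f$ is on $\Omega$ a sum of functions of disjoint groups of at most $\tau$ variables.

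With a fixed rank-one distribution, Assumption 1 of Hanzely [2023] thus covers only collections of $d$ independent scalar problems.

The first step of the proof is the geodesic convexity behind Tyler's scatter estimator [Tyler, 1987; Auderset et al., 2005]. The conclusion parallels the splitting of Brascamp–Lieb optimizers into free and Gaussian factors [Valdimarsson, 2008].

### 3.2 The gradient range limits the rate

The set $K=\nabla f(\mathbb R^d)$ is open and convex [Rockafellar, 1970, Theorem 26.5]. It is bounded exactly when $f$ is Lipschitz.

**Theorem 2.** If $K=\nabla f(\mathbb R^d)\ne\mathbb R^d$, then every distribution satisfies

$$
\rho(f,\mathcal D)\le p(\mathcal N(K),\mathcal D).
$$

For every nonempty bounded open convex $K$, there is a smooth $f$ with gradient range $K$ for which equality holds for all $\mathcal D$.

The closure of $K$ is the intersection of its supporting half-spaces at regular points [Rockafellar, 1970, Theorem 18.8]. A random line can cover at most $1/\rho$ lines with probability $\rho$ each. So if a rank-one distribution has $\rho>0$, then $\overline K$ is a polyhedron with at most $2/\rho$ facets.

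If $K$ is bounded with smooth boundary, as for $f(x)=\sqrt{1+\|x\|^2}$, every direction is a regular normal. By Fubini's theorem, $\rho=0$ for every distribution of rank less than $d$.

### 3.3 Exact rate for linear models

**Theorem 3.** Fix $\mathbf A$ and $\mathcal D$, and let $p=p(\mathcal C(\mathbf A),\mathcal D)$. Below, $\mathbf W$ ranges over positive diagonal matrices.

(i) We have $\inf_{\mathbf W}\rho(\mathbf A^\top\mathbf W\mathbf A,\mathcal D)=p$. For a model (1) with all $\varphi_i''>0$, we have $\rho(f,\mathcal D)\ge p$. Equality holds if every $\varphi_i''(t)\to0$ as $|t|\to\infty$.

(ii) For every model (1) with bounded level sets, smooth or not, exact minimization over $x^k+V_k$ gives

$$
\mathbb E[f(x^k)-f^*]\le(1-p)^k(f(x^0)-f^*).
$$

(iii) For every $k$ and $\varepsilon>0$, there are $f(x)=\frac12x^\top\mathbf A^\top\mathbf W\mathbf Ax$ and $x^0$ with $f(x^0)=\frac12$ such that every subspace method whose iterates stay in $\{f\le f(x^0)\}$ has

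$$
\mathbb E[f(x^k)-f^*]\ge\big((1-p)^k-\varepsilon\big)(f(x^0)-f^*).
$$

The minimax relative error is therefore exactly $(1-p)^k$. The instances in (iii) have $L_{\rm semi}=0$ and $R=1$. Hence, on linear models with data $\mathbf A$, SGN has a conditioning-free bound like that of Lemma 2 if and only if $p>0$.

Part (ii) adapts to general sketches the conformal decomposition argument of Tseng and Yun [2009] and Necoara and Patrascu [2014]. The new content is the identity (i) and the matching bound (iii).

### 3.4 Optimal sketch distributions

Let $p^*(\mathbf A,\tau)$ be the supremum of $p(\mathcal C(\mathbf A),\mathcal D)$ over distributions of rank at most $\tau$. Call $\mathbf A$ *decomposable* if its rows lie in the union of two nonzero complementary subspaces. In that case (1) splits into two independent problems.

**Theorem 4.** For $1\le\tau\le d$, let $\pi=\prod_{j=0}^{n-d}\frac{\tau+j}{d+j}$.

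(i) For every $\mathbf A$, Algorithm 1 has coverage at least $\pi$.

(ii) If every $d$ rows of $\mathbf A$ are independent, then $p^*(\mathbf A,\tau)=\pi$.

(iii) If $\mathbf A$ is indecomposable, then $p^*(\mathbf A,\tau)\le\frac{\tau(\tau+1)}{d(d+1)}$.

By (ii) with $n=d+1$, the bound in (iii) is attained.

### 3.5 Finite conditioning

The obstructions in Theorems 2 and 3 use arbitrarily ill-conditioned Hessians. The next result shows that they are already felt at finite condition numbers.

**Theorem 5.** There are absolute constants $\delta,C>0$ such that the following holds with probability at least $1-Ce^{-\delta d}$ for a standard Gaussian $\mathbf A\in\mathbb R^{2d\times d}$. For all $1\le\tau\le\delta d$ and $1\le\kappa\le e^{\delta d}$,

$$
\frac{\tau}{d\kappa}\le\sup_{\mathcal D}\ \min_{\mathbf I\preceq\mathbf W\preceq\kappa\mathbf I}\rho(\mathbf A^\top\mathbf W\mathbf A,\mathcal D)\le\frac{C\tau}{d\kappa}.
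$$

Here $\mathbf W$ is diagonal, and $\mathcal D$ ranges over all distributions of rank at most $\tau$, which may depend on $\mathbf A$.

The lower bound comes from sampling columns of $(\mathbf A^\top\mathbf A)^{-1/2}$. This is the preconditioning suggested by Gower et al. [2019, Section 4], which is therefore optimal here up to a constant.

On the corresponding quadratics, SGN with $L_{\rm alg}=0$ satisfies $\mathbb E[x^k-x^*]=(\mathbf I-\mathbb E\mathbf P)^k(x^0-x^*)$. As in Gower and Richtárik [2015], its worst-case expected relative error lies between $(1-\rho)^{2k}$ and $(1-\rho)^k$. The best fixed distribution thus needs $\Theta(\frac{d\kappa}\tau\log\frac1\varepsilon)$ iterations, compared with $\Theta(\frac d\tau\log\frac1\varepsilon)$ under unbiasedness.

## 4 Examples

**Logistic regression.** Without regularization, Theorem 3(i) gives $\rho(f,\mathcal D)=p$, even if $\mathcal D$ is designed with full knowledge of $f$. For $n\ge2d$ points in general position and $\tau\le d/2$, Theorem 4 gives $\rho(f,\mathcal D)\le(3/4)^d$. This is an infimum over $\mathbb R^d$, and the value on one level set may be larger.

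Exact unbiasedness fails even locally, with or without a ridge term $\frac\mu2\|x\|^2$. Suppose that a distribution of rank less than $d$ is unbiased on a ball. Theorem 1 and analyticity give nonzero complementary subspaces $E,E'$ with

$$
\sum_i\varphi_i''(a_i^\top x)(a_i^\top u)(a_i^\top v)+\mu u^\top v=0\qquad(x\in\mathbb R^d,\ u\in E,\ v\in E').
$$

Sending $x$ to infinity along a generic ray shows that $\mu u^\top v=0$. Doing so along a generic ray in $a_i^\perp$ shows that $(a_i^\top u)(a_i^\top v)=0$. Every row then lies in $E^\perp$ or $E'^\perp$, so $\mathbf A$ must be decomposable.

**Resource allocation.** Minimizing $\sum_{i=1}^n\varphi_i(y_i)$ subject to $\sum_iy_i=b$ is a model (1) with $d=n-1$ and rows in general position. Algorithm 1 updates $\tau+1$ uniformly chosen coordinates, and $p=\frac{\tau(\tau+1)}{n(n-1)}$. For $\tau=1$ this is the pair sampling of Necoara and Patrascu [2014]. By Theorems 3 and 4, no other distribution of subspaces and no other descent rule improves the worst-case factor $1-p$.

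# Appendix

## A Proofs

### A.1 Basic facts

We repeatedly use $\|\mathbf P_{\mathbf H}h\|_{\mathbf H}^2=\max_{0\ne v\in V}\langle h,v\rangle_{\mathbf H}^2/\|v\|_{\mathbf H}^2$. Both $\rho$ and coverage are unchanged by a linear change of variables that is also applied to $V$.

For a set $J$ of $d-1$ rows, define $z_J$ by $z_J^\top u=\det\binom{\mathbf A_J}{u^\top}$. It is zero if these rows are dependent, and otherwise it is a circuit orthogonal to them. Let $\mathbf H=\mathbf A^\top\operatorname{diag}(w)\mathbf A$. Expanding $\det(\mathbf H+uu^\top)=\det(\mathbf H)(1+u^\top\mathbf H^{-1}u)$ by the Cauchy–Binet formula gives the classical identity

$$
\det(\mathbf H)\,\mathbf H^{-1}=\sum_{|J|=d-1}\Big(\prod_{i\in J}w_i\Big)z_Jz_J^\top.\tag{3}
$$

### A.2 Proof of Lemma 1

(a) If $\mathbf H^{-1}=\sum_jw_jc_jc_j^\top$, then $\|u\|_{\mathbf H}^2=\sum_jw_j\langle c_j,u\rangle_{\mathbf H}^2$ for all $u$. For $c_j\in V$ we have $\langle c_j,\mathbf P_{\mathbf H}h\rangle_{\mathbf H}=\langle c_j,h\rangle_{\mathbf H}$. Dropping the other terms,

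$$
\mathbb E\|\mathbf P_{\mathbf H}h\|_{\mathbf H}^2\ge\sum_j\mathbb P(c_j\in V)\,w_j\langle c_j,h\rangle_{\mathbf H}^2\ge p(\mathcal C,\mathcal D)\|h\|_{\mathbf H}^2.
$$

(b) Let $\lambda_k\le\mu_k$ be the two smallest eigenvalues of $\mathbf H_k$, and let $c_k$ be a unit eigenvector for $\lambda_k$. Then $\lambda_k/\mu_k\to0$ and, after a choice of signs, $c_k\to c$. A unit vector $v\in V$ satisfies $\langle c_k,v\rangle_{\mathbf H_k}^2\le\lambda_k^2$ and

$$
\|v\|_{\mathbf H_k}^2\ge\mu_k\big(1-(c_k^\top v)^2\big)\ge\mu_k\operatorname{dist}(c_k,V)^2.
$$

Hence

$$
\frac{\|\mathbf P_{\mathbf H_k}c_k\|_{\mathbf H_k}^2}{\|c_k\|_{\mathbf H_k}^2}\le\min\Big\{1,\frac{\lambda_k}{\mu_k\operatorname{dist}(c_k,V)^2}\Big\}.
$$

The right side tends to zero on the event $c\notin V$. Dominated convergence on that event finishes the proof. ∎

### A.3 Proof of Lemma 2

By (2), SGN never increases $f$. Let $x$ be an iterate, $x_+$ the next one, and $L=L_{\rm alg}+L_{\rm semi}$. The matrix $\mathbf M=\mathbb E\mathbf P_x$ is self-adjoint for $\langle\cdot,\cdot\rangle_x$, with spectrum in $[\rho,1]$. For any $h$, the vector $u=\rho\,\mathbf P_x\mathbf M^{-1}h\in V$ satisfies

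$$
\mathbb Eu=\rho h,\qquad\|u\|_x\le\|h\|_x,\qquad\mathbb E\|u\|_x^2=\rho^2\langle\mathbf M^{-1}h,h\rangle_x\le\rho\|h\|_x^2.
$$

In particular, $\mathbb E\|u\|_x^3\le\rho\|h\|_x^3$. Comparing the SGN step with $u$ and applying (2) twice gives

$$
\mathbb Ef(x_+)\le(1-\rho)f(x)+\rho f(x+h)+\tfrac{\rho L}6\|h\|_x^3.
$$

Take $h=(\theta/\rho)(x^*-x)$ with $0\le\theta\le\rho$. By convexity, $\Delta_k=\mathbb E[f(x^k)-f^*]$ obeys

$$
\Delta_{k+1}\le(1-\theta)\Delta_k+\frac{\theta^3LR^3}{6\rho^2}.
$$

Set $m=3/\rho-3$, $\theta_k=3/(k+m+3)$ and $B_k=(k+m)(k+m+1)(k+m+2)$. Then $B_{k+1}(1-\theta_k)=B_k$ and $B_{k+1}\theta_k^3\le27$. Summing gives $B_k\Delta_k\le B_0\Delta_0+9kLR^3/(2\rho^2)$. The claim follows from $B_0\le27/\rho^3$ and $B_k\ge k^3$. ∎

### A.4 Proof of Theorem 1

Write $\mathbf H(x)=\nabla^2f(x)$. After an affine change of variables, $0\in\Omega$ and $\mathbf H(0)=\mathbf I$. Let $\mathcal P$ be the set of orthogonal projections that commute with $\mathbf H(x)$ for every $x\in\Omega$.

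*Step 1: almost surely, $\mathbf P_0\in\mathcal P$.* Fix $x$ and write $\mathbf H(x)=e^{\mathbf X}$ with $\mathbf X$ symmetric. Let $\Pi_t$ be the orthogonal projection onto $e^{t\mathbf X/2}V$. Then $\mathbf P_0=\Pi_0$, $\mathbf P_x=e^{-\mathbf X/2}\Pi_1e^{\mathbf X/2}$, and

$$
\dot\Pi_t=\tfrac12\big[(\mathbf I-\Pi_t)\mathbf X\Pi_t+\Pi_t\mathbf X(\mathbf I-\Pi_t)\big].
$$

It follows that

$$
0=\operatorname{Tr}\big(\mathbf X(\mathbb E\mathbf P_x-\mathbb E\mathbf P_0)\big)=\mathbb E\int_0^1\|(\mathbf I-\Pi_t)\mathbf X\Pi_t\|_F^2\,dt.
$$

The integrand is continuous in $t$, so almost surely it vanishes at $t=0$. Thus $\mathbf XV\subseteq V$, and $\mathbf P_0$ commutes with $\mathbf H(x)$. Apply this to a countable dense set of points $x$ and use the continuity of $\mathbf H$.

*Step 2: $(\mathbf H(x)-\mathbf I)(\Pi\Pi'-\Pi'\Pi)=0$ for all $\Pi,\Pi'\in\mathcal P$.* Mollify $f$ to obtain a smooth $f_\epsilon$ on the convex set of points at distance more than $\epsilon$ from the complement of $\Omega$. Its Hessians are averages of Hessians of $f$, so they commute with $\mathcal P$. The symmetric form $T=\nabla^3f_\epsilon(x)$ therefore satisfies $T[\Pi u,v,w]=T[u,\Pi v,w]$. By symmetry, a projection in $\mathcal P$ can be moved between any two arguments, so

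$$
T[\Pi\Pi'u,v,w]=T[u,\Pi v,\Pi'w]=T[\Pi'\Pi u,v,w].
$$

Hence $\nabla^2f_\epsilon(x)(\Pi\Pi'-\Pi'\Pi)$ is constant in $x$. Let $\epsilon\to0$ and compare with $x=0$.

*Step 3: the decomposition.* Let $E_0=\bigcap_x\operatorname{Null}(\mathbf H(x)-\mathbf I)$. Both $E_0$ and $E_0^\perp$ are invariant under $\mathcal P$ and under every $\mathbf H(x)$. By Step 2, commutators of elements of $\mathcal P$ map into $E_0$, so they vanish on $E_0^\perp$.

Let $E_1,\dots,E_m$ be the joint eigenspaces of $\mathcal P$ on $E_0^\perp$. Each element of $\mathcal P$ acts on each of them as $0$ or $\mathbf I$, which gives the claim about $V$. Every $\mathbf H(x)$ preserves these eigenspaces, so it is block diagonal.

The component $\nabla_{(j)}f$ is therefore constant on each convex fibre $\{x\in\Omega:x_{(j)}=\text{const}\}$. In the identity

$$
f(x)=f(0)+\sum_{j=0}^m\int_0^1\langle\nabla_{(j)}f(tx),x_{(j)}\rangle\,dt,
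$$

the $j$-th term depends only on $x_{(j)}$. The term $j=0$ equals $\frac12\|x_{(0)}\|^2$ plus a linear function.

*Step 4: the equivalence.* If $\mathbb E\mathbf P_x=\gamma\mathbf I$ with $\gamma>0$, each $E_j$ with $j\ge1$ lies in $V$ with probability $\gamma$. Hence $\dim E_j\le\tau$. The quadratic $f_0$ splits into functions of one variable.

Conversely, suppose $f$ splits into $q$ groups of variables. Choosing one group uniformly gives $\mathbb E\mathbf P_x=\mathbf I/q$. ∎

### A.5 Towards proof of Theorem 2

**Lemma 3.** Let $K=\nabla f(\mathbb R^d)$ and $c\in\mathcal N(K)$. Then there are points $x_k$ such that $\mathbf H_k=\nabla^2f(x_k)$ satisfies $\mathbf H_k^{-1}/\operatorname{Tr}(\mathbf H_k^{-1})\to cc^\top$.

*Proof.* Let $g$ be the convex conjugate of $f$. It is $C^2$ on $K$, with $\nabla g=(\nabla f)^{-1}$ and $\nabla^2g(\nabla f(x))=[\nabla^2f(x)]^{-1}$. Moreover, $\|\nabla g(y)\|\to\infty$ as $y$ approaches a point of $\partial K$. Otherwise a subsequence of $\nabla g(y)$ would converge to some $x$ with $\nabla f(x)\in\partial K$, which is impossible since $K$ is open.

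Choose orthonormal coordinates $y=(z,t)\in\mathbb R^{d-1}\times\mathbb R$ in which $c=(0,1)$ and the origin is a regular boundary point with normal $c$. Regularity has two consequences.

- The open sets $\lambda K$ increase to $\{t<0\}$ as $\lambda\to\infty$. So any compact subset of $\{t<0\}$ lies in $K$ after scaling by a small enough factor.
- Unit outer normals at boundary points near the origin are close to $c$.

Suppose the lemma is false. Positive semidefinite matrices of trace one converge to $cc^\top$ whenever their $(t,t)$ entries tend to one. So there is $M\ge1$ with $\partial_t^2g\le M\Delta_zg$ on $K$. In other words, the $C^1$ vector field

$$
Y=(M\nabla_zg,\,-\partial_tg)
$$

has nonnegative divergence. We will find a closed surface through which its flux is negative.

*Step 1: the gradient near the origin.* Choose $r_0>0$ such that the disc $B=\{(z,-r_0):\|z\|\le2Mr_0\}$ lies in $K$. Then choose an open ball $U$ around the origin so small that $\overline U+B\subset K$ and every outer normal $\nu$ on $\partial K\cap U$ has $\|\nu_z\|\le\nu_t$.

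Let $y\in K\cap U$ and $v=(2Me,1)$ with $\|e\|=1$. Monotonicity of $\nabla g$ gives

$$
\langle\nabla g(y),v\rangle\ge\langle\nabla g(y-r_0v),v\rangle\ge-b.
$$

The constant $b\ge0$ is independent of $y$ and $e$, because $y-r_0v$ lies in the compact set $\overline U+B$. Minimizing over $e$ yields

$$
2M\|\nabla_zg\|\le\partial_tg+b\qquad\text{on }K\cap U.\tag{4}
$$

In particular, $\partial_tg+b$ is nonnegative there and tends to $+\infty$ at every point of $\partial K\cap U$.

*Step 2: the flux.* Let $\Gamma=\{(z,t):-r\le t\le r-\|z\|\}$, a cone with base $\Gamma_0=\{(z,-r):\|z\|\le2r\}$. For small $r>0$ we have $\Gamma\subset U$ and $\Gamma_0\subset K$. Consider the convex body $Q=\overline K\cap\Gamma$.

For small $s>0$, the translate $Q-sc$ lies in $K\cap U$. Indeed, if $(z,t)\in Q$, then $(z,t-s)$ lies on the segment from $(z,-r-s)\in K$ to $(z,t)\in\overline K$ and differs from the second endpoint.

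At almost every point of $\Sigma=\partial Q\setminus\Gamma_0$, the unit outer normal $\nu$ of $Q$ is a normal of $K$ or of the lateral surface of $\Gamma$. So $\|\nu_z\|\le\nu_t$ and $\nu_t\ge1/\sqrt2$. By (4), on $\Sigma-sc$,

$$
\langle Y,\nu\rangle\le\big(M\|\nabla_zg\|-\partial_tg\big)\nu_t\le b-\frac{\partial_tg+b}{2\sqrt2}.
$$

The divergence theorem on $Q-sc$ now gives

$$
\frac1{2\sqrt2}\int_\Sigma\big(\partial_tg(y-sc)+b\big)\,d\sigma(y)\le b\,\sigma(\Sigma)+\int_{\Gamma_0}\partial_tg(y-sc)\,d\sigma(y),
$$

where $\sigma$ is surface measure. The right side stays bounded as $s\to0$, since $\Gamma_0$ is a compact subset of $K$. The left integrand is nonnegative and tends to infinity on $\partial K\cap\operatorname{int}\Gamma$, which has positive measure. This contradicts Fatou's lemma. ∎

### A.6 Proof of Theorem 2

The inequality follows from Lemmas 3 and 1(b).

For sharpness, translate $K$ so that $0\in K$. This changes $f$ only by a linear function. For $c\in\mathcal N(K)$, put $\ell_c(y)=c^\top y/\sup_{y'\in K}c^\top y'$. By Rockafellar [1970, Theorem 18.8], the gauge of $K$ is $q=\sup_c\ell_c$.

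For each integer $m\ge3$, compactness of $\partial K$ gives a finite set $\mathcal N_m\subseteq\mathcal N(K)$ with $\max_{c\in\mathcal N_m}\ell_c\ge(1-1/m)q$. In particular, $\mathcal N_3$ spans $\mathbb R^d$. Choose a smooth, convex, nondecreasing function $\psi_m$ that vanishes on $(-\infty,1-3/m]$ and has $\psi_m(1-2/m)\ge m$. On $K=\{q<1\}$, define

$$
g(y)=\sum_{c\in\mathcal N_3}\ell_c(y)^2+\sum_{m\ge3}\sum_{c\in\mathcal N_m}\psi_m(\ell_c(y)).
$$

The sum is locally finite because $\ell_c\le q$. So $g$ is smooth, and $\nabla^2g\succ0$. If $q(y)\ge1-1/m$, then $g(y)\ge m$, so $g\to\infty$ at $\partial K$.

Hence $g-\langle x,\cdot\rangle$ has a unique minimizer in $K$ for every $x$, and $\nabla g:K\to\mathbb R^d$ is a diffeomorphism. The conjugate $f$ of $g$ is smooth and has gradient range $K$. Its inverse Hessians are Hessians of $g$, which are finite nonnegative combinations of $cc^\top$ with $c\in\mathcal N(K)$. Lemma 1(a) gives equality. ∎

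### A.7 Proof of Theorem 3

Fix a circuit $c$ with $\mathbb P(c\in V)=p$, and let $Z=\{i:a_i^\top c=0\}$.

(i) Identity (3) and Lemma 1(a) give $\rho(\mathbf A^\top\mathbf W\mathbf A,\mathcal D)\ge p$. Now keep $w_i$ fixed for $i\in Z$ and let the other weights tend to zero. Only the sets $J\subseteq Z$ survive in (3), so its right side tends to a positive multiple of $cc^\top$. Lemma 1(b) gives the reverse inequality.

The Hessians of (1) have weights $w_i=\varphi_i''(a_i^\top x)$. If every $\varphi_i''$ vanishes at infinity, these weights behave as above along $x=tc$, $t\to\infty$.

(ii) We may assume $p>0$. Let $h=x^*-x$. By the conformal decomposition theorem [Rockafellar, 1969], $h$ is a finite sum of circuits $h_j$ such that each $a_i^\top h_j$ is zero or has the sign of $a_i^\top h$. Define

$$
u=\sum_j\frac{p\,\mathbf 1[h_j\in V]}{\mathbb P(h_j\in V)}\,h_j\in V.
$$

The coefficients lie in $[0,1]$ and have mean $p$. Hence $a_i^\top u=\theta_i\,a_i^\top h$ for random $\theta_i\in[0,1]$ with $\mathbb E\theta_i=p$. Convexity of each $\varphi_i$ gives $\mathbb Ef(x+u)\le(1-p)f(x)+pf^*$. Exact minimization does at least as well, and we iterate this bound.

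(iii) Scale $c$ so that $\|\mathbf Ac\|=1$, and take $x^0=c$. Set $w_i=t\ge1$ on $Z$ and $w_i=1$ elsewhere. Then $f(x^0)=\frac12$, $f^*=0$, and every iterate satisfies $\|\mathbf A_Zx^j\|\le t^{-1/2}$.

Since $\operatorname{Null}(\mathbf A_Z)=\operatorname{span}(c)$, the number $s(V)=\inf\{\|\mathbf A_Zv\|:v\in V,\ \|\mathbf Av\|=1\}$ is positive whenever $c\notin V$. Consider the event that none of $V_0,\dots,V_{k-1}$ contains $c$, which has probability $(1-p)^k$. On it, $\|\mathbf A(x^{j+1}-x^j)\|\le2/(\sqrt t\,s(V_j))$, so

$$
\frac{f(x^k)}{f(x^0)}\ge\|\mathbf Ax^k\|^2\ge\Big(1-\frac2{\sqrt t}\sum_{j<k}\frac1{s(V_j)}\Big)_+^2.
$$

The right side does not depend on the method and increases to one as $t\to\infty$. Monotone convergence finishes the proof. ∎

### A.8 Proof of Theorem 4

(i) Fix a circuit $c$. At most $n-d+1$ rows lie outside $c^\perp$. Suppose the current space $F$ has dimension $j$ and lies in $c^\perp$. Then at least $d-1-j$ rows lie in $c^\perp\setminus F$, so the next row lies in $c^\perp$ with probability at least $(d-1-j)/(n-j)$. Therefore

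$$
\mathbb P(c\in V)\ge\prod_{j=0}^{d-\tau-1}\frac{d-1-j}{n-j}=\frac{(d-1)!\,(n-d+\tau)!}{(\tau-1)!\,n!}=\pi.
$$

(ii) There are $\binom n{d-1}$ circuit lines, and each support $T_c=\{i:a_i^\top c\ne0\}$ has size $n-d+1$. Let $V$ have dimension $\tau$; smaller subspaces can be enlarged. For each circuit line in $V$, choose a set $J_c$ of $\tau-1$ rows outside $T_c$ with $V\cap\operatorname{Null}(\mathbf A_{J_c})=\operatorname{span}(c)$. Then, for circuits $c,c'\in V$, we have $J_c\cap T_{c'}=\emptyset$ if and only if they span the same line.

The theorem of Bollobás [1965] states that a family of pairs $(J_i,T_i)$ with $|J_i|=a$, $|T_i|=b$ and $J_i\cap T_j=\emptyset\iff i=j$ has at most $\binom{a+b}a$ members. So $V$ contains at most $\binom{n-d+\tau}{\tau-1}$ circuit lines. Averaging over all circuit lines gives

$$
p^*(\mathbf A,\tau)\le\binom{n-d+\tau}{\tau-1}\Big/\binom n{d-1}=\pi.
$$

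(iii) We claim that the matrices $cc^\top$ with $c\in\mathcal C(\mathbf A)$ span all symmetric matrices. Granting this, choose $d(d+1)/2$ circuits whose matrices are linearly independent. A subspace of dimension at most $\tau$ contains at most $\tau(\tau+1)/2$ of them, and averaging gives the bound.

To prove the claim, delete zero rows and change variables so that $\mathbf A^\top\mathbf A=\mathbf I$. Let $\mathbf Q$ be symmetric with $c^\top\mathbf Qc=0$ for every circuit. By (3), $\operatorname{Tr}\big(\mathbf Q(\mathbf I-\sum_it_ia_ia_i^\top)^{-1}\big)=0$ for all small $t\in\mathbb R^n$. The Neumann series then gives the polynomial identities

$$
\operatorname{Tr}\Big(\mathbf Q\Big(\sum_it_ia_ia_i^\top\Big)^k\Big)=0,\qquad k\ge1.\tag{5}
$$

Join distinct indices $i,j$ when $a_i^\top a_j\ne0$. This graph is connected, because $\mathbf A$ is indecomposable. Given $i$ and $j$, possibly equal, take a shortest path $i=i_1,\dots,i_k=j$. It has no chords, so the only orderings of its vertices in which consecutive vertices are adjacent are the path and its reverse. The coefficient of $t_{i_1}\cdots t_{i_k}$ in (5) is therefore a nonzero multiple of $a_i^\top\mathbf Qa_j$. Thus $\mathbf A\mathbf Q\mathbf A^\top=0$, and $\mathbf Q=0$. ∎

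### A.9 Proof of Theorem 5

Let $n=2d$ and $\beta=10^{-3}$. By enlarging $C$, we may assume $d\ge8/\beta$. A change of variables replaces $\mathbf A$ by $\mathbf U=\mathbf A(\mathbf A^\top\mathbf A)^{-1/2}$, with rows $u_i^\top$. Let $\Pi_V$ be the orthogonal projection onto $V$.

*Lower bound.* Let $V$ be spanned by a uniformly random set of $\tau$ coordinate vectors. Since $\mathbf I\preceq\mathbf H\preceq\kappa\mathbf I$ for $\mathbf H=\mathbf U^\top\mathbf W\mathbf U$,

$$
\mathbb E\|\mathbf P_{\mathbf H}h\|_{\mathbf H}^2\ge\frac1\kappa\mathbb E\|\Pi_V\mathbf Hh\|^2=\frac\tau{d\kappa}\|\mathbf Hh\|^2\ge\frac\tau{d\kappa}\|h\|_{\mathbf H}^2.
$$

The upper bound takes four steps.

*Step 1: the data are spread.* For an $m\times d$ Gaussian matrix with $m\ge d$, each of the bounds $s_{\min}\ge\sqrt m-\sqrt d-t$ and $s_{\max}\le\sqrt m+\sqrt d+t$ fails with probability at most $e^{-t^2/2}$ [Davidson and Szarek, 2001, Theorem II.13].

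By the entropy bound for binomial sums, at most $e^{0.016d}$ row sets $T$ have $|T|\ge(1-\beta)n$. For each of them, $s_{\min}(\mathbf A_T)\ge\sqrt d/5$ except with probability $e^{-0.02d}$. Similarly, $s_{\max}(\mathbf A)\le3\sqrt d$ except with exponentially small probability. Each $\|u_i\|^2$ has the law $\operatorname{Beta}(d/2,d/2)$, which concentrates exponentially around $1/2$. Outside an event of probability exponentially small in $d$, we therefore have

$$
\|u_i\|^2\ge\tfrac14\ \text{ for all }i,\qquad\|\mathbf U_Tv\|\ge\tfrac1{15}\|v\|\ \text{ for all }v\text{ and }|T|\ge(1-\beta)n.
$$

Fix such a $\mathbf U$. For a unit vector $v$, the set $T_v=\{i:(u_i^\top v)^2\ge1/(225n)\}$ has more than $\beta n$ elements. Otherwise its complement would violate the second inequality.

*Step 2: an isotropic random circuit.* Draw a set $B$ of $d$ rows with probability $\det(\mathbf U_B)^2$ (volume sampling). Delete a uniformly chosen element to obtain $J$. With $z_J$ defined from $\mathbf U$,

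$$
\mathbb P(J)=\frac1d\sum_i(z_J^\top u_i)^2=\frac{\|z_J\|^2}d.
$$

By (3) with unit weights, $c=z_J/\|z_J\|$ satisfies $\mathbb E[cc^\top]=\mathbf I/d$.

*Step 3: $\mathbf U_J$ is well conditioned on a fixed subspace.* For a unit vector $v$, the Cauchy–Binet formula gives

$$
\mathbb E\,2^{-|B\cap T_v|}=\det\big(\mathbf I-\tfrac12\mathbf U_{T_v}^\top\mathbf U_{T_v}\big)\le\exp\Big(-\tfrac12\sum_{i\in T_v}\|u_i\|^2\Big)\le e^{-\beta d/4}.
$$

By Markov's inequality, $|B\cap T_v|>\beta d/4$ except with probability $(2/e)^{\beta d/4}\le e^{-\beta d/16}$. In that case $|J\cap T_v|\ge\beta d/8$, and so $\|\mathbf U_Jv\|\ge2\eta$ with $\eta=\sqrt\beta/120$.

Fix a subspace $V$ of dimension at most $\tau\le\delta d$. Its unit sphere has an $\eta$-net of size at most $(3/\eta)^\tau$, and $\|\mathbf U_J\|\le1$. If $\delta\le\beta/(32\log(3/\eta))$, then except with probability $e^{-\beta d/32}$,

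$$
\|\mathbf U_Jv\|\ge\eta\|v\|\qquad\text{for all }v\in V.\tag{6}
$$

*Step 4: the weights.* Put weight $\kappa$ on $J$ and weight $1$ elsewhere. The Hessian is $\mathbf H_J=\mathbf I+(\kappa-1)\mathbf U_J^\top\mathbf U_J$, so $\mathbf H_Jc=c$ and $\|c\|_{\mathbf H_J}=1$. Under (6), every $v\in V$ has $\|v\|_{\mathbf H_J}^2\ge\eta^2\kappa\|v\|^2$, and therefore

$$
\|\mathbf P_{\mathbf H_J}c\|_{\mathbf H_J}^2\le\frac{\|\Pi_Vc\|^2}{\eta^2\kappa}.
$$

If (6) fails, the left side is at most one. Average over $J$ and an independent $V\sim\mathcal D$, using Step 2:

$$
\min_J\rho(\mathbf H_J,\mathcal D)\le\frac\tau{\eta^2d\kappa}+e^{-\beta d/32}.
$$

For $\kappa\le e^{\delta d}$ and $\delta\le\beta/64$, the last term is at most $64/(\beta d\kappa)$. This proves the upper bound for every $\mathcal D$. ∎
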